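# Quantum density peak clustering of sampled data at almost linear cost per step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density peak clustering links each element of a dataset to its nearest neighbour of higher density. Magano, Buffoni and Omar showed that $\tilde{\mathcal O}(n^{3/2}H)$ quantum distance queries decide whether two of $n$ elements share a cluster, where $H$ is the height of the resulting forest. We give an algorithm that keeps this guarantee on every input and, with high probability, needs only $n^{1+o(1)}H$ queries on sampled data. The data may be independent draws from any distribution, or a random half of any database. We assume that kernel values have $\mathcal O(\log n)$ bits, but no gap between densities and no geometric structure. The analysis rests on an anticoncentration theorem for polytopes. We also prove that sampled data can require $\Omega(nH)$ quantum queries for every $H\le n^{3/4}/\log^2 n$, and $\Omega(n^2/\log n)$ classical queries already for $H=3$.

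## I. Introduction

Unsupervised learning looks for structure in data that carry no labels, and clustering is its most familiar task. When all we know about the data is a dissimilarity between pairs of elements, many clustering methods end up inspecting every pair. This cost has made clustering a natural target for quantum algorithms, starting with Aïmeur, Brassard and Gambs [1], whose distance oracle model we use.

We study density peak clustering (DPC) [2]. Each element receives a density, which is a sum of kernel values over the dataset. It then joins the cluster of its *nearest-higher*, the closest element of larger density. Magano, Buffoni and Omar [3] considered the following task.

> **Decision Clustering.** The input is a distance oracle for $n$ elements, two of which are designated. Report whether DPC puts the designated elements in one cluster.

Their algorithm climbs from both elements, finding each nearest-higher by quantum minimum finding [4]. It uses $\mathcal O(n^{3/2}H\log(H/\epsilon))$ queries for error $\epsilon$, where $H$ bounds the length of a climb. They obtain a speedup when $H=\mathcal O(n^{1/d_{\rm eff}})$ with $d_{\rm eff}>2$, and they observe this scaling numerically on randomly sampled datasets.

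Sousa and Magano [5] recently replaced the exact densities by quantum Monte Carlo estimates. With additive error $\eta$ in the normalized densities, their decision algorithm uses $\tilde{\mathcal O}(n/\eta+\sqrt nH)$ queries. It reproduces DPC when $\eta$ is below a critical error that depends on the dataset. This is very efficient when the critical error is large, but they also show that it can be $\Theta(1/n)$. Related approaches to the medoid problem are likewise approximate [6] or depend on gaps [7, 8].

In this work we show that sampling alone suffices. For every distribution, with high probability, every nearest-higher in the sample can be found exactly with $n^{1+o(1)}$ queries. That is almost the cost of computing one density. Decision clustering therefore takes

$$n^{1+o(1)}\,H\log(H/\epsilon)$$

queries (Claim 5). This saves a factor $n^{1/2-o(1)}$ over Ref. [3] and relaxes the condition for a speedup from $d_{\rm eff}>2$ to $d_{\rm eff}>1$. No critical error is involved. The bound is optimal up to $n^{o(1)}$ for $H\le n^{3/4}/\log^2n$ (Claim 6), and at constant height the advantage over all classical algorithms is almost quadratic (Claim 7). Without sampling, such a bound is false.

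The algorithm computes a few densities exactly, at elements that we call pivots. It uses the pivots as control variates in all the remaining comparisons. Sampled data can contain many nearly equal densities, so the difficulty is to show that few pivots resolve them all. For this we prove that the nearly tight constraints of a polytope, at a random point of the Boolean cube, lie close to a subspace of small dimension.

The closest results we know are Nazarov's bound on Gaussian surface area [9] and its Boolean counterparts by Kane [10] and by O'Donnell, Servedio and Tan [11]. They bound the probability of being near *some* facet. We need to control *all* nearby facets, with a failure probability small enough for a union bound. We borrow from Nazarov's argument the idea of moving points along facet normals into disjoint regions.

Section II fixes the model and the quantum tools, and Section III recalls DPC. Section IV gives the algorithm, and Section V bounds its number of pivots. Section VI contains the lower bounds, and Section VII concludes.

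## II. Preliminaries

### A. Data model

The dataset is $D=\{x_0,\dots,x_{n-1}\}$, with a symmetric non-negative function $\mathrm{dist}$ that need not be a metric. An oracle returns $\mathrm{dist}(x_i,x_j)$ and can be called in superposition. We count only oracle calls, and we take $n$ to be sufficiently large.

The kernel $\chi$ is known and is evaluated in fixed-point arithmetic. After rescaling, it takes values in $\{0,1,\dots,B\}$, and we assume $B=n^{\mathcal O(1)}$. This covers the step kernel, and any bounded non-negative kernel stored with $\mathcal O(\log n)$ bits. We set

$$L=\lceil\log_2(4nB)\rceil=\Theta(\log n).$$

A *population* is an arbitrary list of $2n$ elements with arbitrary distances. A *sampled dataset* consists of the elements in a uniformly random set of $n$ positions, in their inherited order. The algorithm has no access to the population.

Our upper bound holds for every population, so it also holds for random ones. In particular, it applies to $n$ independent draws from any distribution, by taking $2n$ draws as the population. It applies in the same way to sampling without replacement from any database with at least $2n$ entries.

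### B. Quantum subroutines

**Theorem 1** (Amplitude amplification and estimation [12, 13]). *Let a quantum algorithm $\mathcal A$ flag its output with probability $p$. Given $p_0\in(0,1]$ and $\xi\in(0,1/2)$, each of the following can be done with $U=\mathcal O(p_0^{-1/2}\log(1/\xi))$ uses of $\mathcal A$ and its inverse.*

*(a) Return either nothing, or a sample of the output of $\mathcal A$ conditioned on being flagged. If $p\ge p_0$, nothing is returned with probability at most $\xi$.*

*(b) Assert either $p<2p_0$ or $p>p_0$, so that the assertion is true with probability at least $1-\xi$.*

A run of $T$ Grover iterations multiplies the probability of each flagged output by at most $(2T+1)^2$. Hence procedure (a) returns a member of a given set with probability at most $U^2$ times the probability that $\mathcal A$ outputs a flagged member of that set.

**Theorem 2** (Mean estimation [14]). *Suppose that a circuit samples a real random variable with standard deviation $\varsigma$. With $\mathcal O(T\log(1/\xi))$ uses of the circuit and its inverse, the mean can be estimated to within $\varsigma/T$ with probability at least $1-\xi$.*

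## III. Density peak clustering

The density and the nearest-higher of $x\in D$ are

$$\rho(x)=\sum_{t}\chi(\mathrm{dist}(x,x_t)),\qquad h(x)=\underset{y:\ \rho(y)>\rho(x)}{\arg\min}\ \mathrm{dist}(x,y).$$

Ties in distance go to the smaller index. Let $\delta(x)=\mathrm{dist}(x,h(x))$, with $\delta(x)=\infty$ if no element is denser than $x$.

Fix thresholds $\delta_c$ and $\rho_c$. An element with $\delta(x)>\delta_c$ is a root if $\rho(x)>\rho_c$, and an outlier otherwise. Every other element points to $h(x)$. We write $H\ge1$ for the height of this forest, rounded up to one if there are no edges. Two elements share a cluster when their paths end at the same root. We will compute both paths, so other conventions for outliers make no difference.

**Theorem 3** (Nearest-higher search [3]). *On any dataset, $h(x)$ can be found, or its absence detected, with error probability $\epsilon\le 1/2$ using $\mathcal O(n^{3/2}\log(1/\epsilon))$ queries.*

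To improve on this, fix $x$ and list the other elements as $y_1,\dots,y_{n-1}$, by increasing distance from $x$ and then by index. Define the *comparison vectors* $a^j\in\mathbb Z^n$ by

$$a^j_t=\chi(\mathrm{dist}(y_j,x_t))-\chi(\mathrm{dist}(x,x_t)).$$

The entries of $a^j$ sum to $\rho(y_j)-\rho(x)$. Let $j^*$ be the first index with a positive sum, or $j^*=n$ if there is none. Finding $h(x)$ amounts to finding $j^*$.

If a comparison vector has sum $S\le0$, its *scale* is the least $s\in\{1,2,4,\dots,2^L\}$ with $-S\le s$. We measure vectors at a scale $s>0$ by

$$\|v\|_{[s]}=\Big(\sum_t\min\{v_t^2/s^2,\,1\}\Big)^{1/2}.$$

This quantity satisfies the triangle inequality and is non-increasing in $s$. At most $\|v\|_{[s]}^2$ entries of $v$ exceed $s$ in absolute value.

A *signed combination* of vectors has coefficients in $\{-1,0,1\}$. A sequence is *$(s,G)$-independent* if each term $a$ satisfies $\|a-c\|_{[s]}>G$ for every signed combination $c$ of the earlier terms.

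Let $\Gamma=2^{\mathcal O(L^{2/3}\log L)}=n^{o(1)}$ be the integer defined in Eq. (6) below. We call $D$ *regular* if, for every $x\in D$ and every scale $s$, the vectors $a^j$ of scale $s$ with $j<j^*$ contain no $(s,2\Gamma)$-independent sequence of length $\Gamma$.

## IV. Quantum algorithm

### A. Comparing two densities

Let $a$ be a comparison vector with sum $S$. Let $\mathcal C$ be a known nonempty set of at most $3^{(L+1)\Gamma}$ vectors. We call $a$ *easy* if $S\le0$ and some $c\in\mathcal C$ satisfies $\|a-c\|_{[s]}\le2\Gamma$, where $s$ is the scale of $a$.

We construct a test that accepts easy vectors and rejects vectors with $S>0$. It first approximates $a$ by a noise-tolerant form of the halving algorithm [15]; see Ref. [16] for the noiseless quantum version. It then estimates the sum of the residual.

Put $g=1+\lfloor\log_2|\mathcal C|\rfloor$ and $W=40g\Gamma^2$. For each $s\in\{1,2,\dots,2^L\}$, start with $\mathcal C'=\mathcal C$ and proceed as follows.

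1. If $\mathcal C'$ is empty, move to the next $s$. Otherwise let $\hat a$ be a coordinatewise median of $\mathcal C'$, and put $v=a-\hat a$. Let $\mathcal A$ pick a uniform coordinate $t$ and flag it with probability $\min\{v_t^2/s^2,1\}$. Apply Theorem 1(b) with $p_0=W/n$.
2. If it asserts $\|v\|_{[s]}^2>W$, sample a flagged $t$ by Theorem 1(a) and query $a_t$. Delete from $\mathcal C'$ every $c$ with $|c_t-a_t|\ge|v_t|$. Return to step 1.
3. If it asserts $\|v\|_{[s]}^2<2W$, compute an estimate $\hat S$ with $|\hat S-S|\le s/4$, as described below. Accept if $\hat S+s/4<1$, and otherwise move to the next $s$.

The test rejects if no scale accepts. Since $\hat a_t$ is a median, step 2 deletes at least half of $\mathcal C'$. It therefore runs at most $g$ times per scale.

In step 3, at most $2W$ coordinates have $|v_t|>s$. We find them by at most $2W$ searches and add their values exactly. The remaining part $v'$ of $v$ satisfies $\|v'\|_2^2\le2Ws^2$. For uniform $t$, the variable $nv'_t$ has mean $\sum_tv'_t$ and standard deviation at most $s\sqrt{2nW}$. Theorem 2 estimates this mean to within $s/4$ with $T=\mathcal O(\sqrt{nW})$. Adding the known sum of $\hat a$ gives $\hat S$.

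We give every subroutine a fixed query budget and make their total failure probability at most $1/10$. Suppose that none of them fails. Acceptance then implies $S<1$, and hence $S\le0$.

Now let $a$ be easy, with scale $s$ and witness $c$. In each execution of step 2 at this scale, the probability of deleting $c$ is at most

$$\frac{\|a-c\|_{[s]}^2}{\|v\|_{[s]}^2}\le\frac{4\Gamma^2}{W}=\frac1{10g}.$$

So step 3 is reached with probability at least $9/10$. There $\hat S+s/4\le S+s/2<1$, because either $s=1$ and $S\le0$, or $-S>s/2$. We have proved the following.

**Claim 1.** *There is a test with $\sqrt n\,(L\Gamma)^{\mathcal O(1)}$ queries that rejects every comparison vector with positive sum, and accepts every easy one, each with probability at least $2/3$.*

### B. Finding a nearest-higher

We reduce the error of the test to $n^{-3}$ by majority vote. Given an interval $I\subseteq\{1,\dots,n-1\}$, consider the algorithm that picks $j\in I$ uniformly and flags it if the test rejects $a^j$. Apply Theorem 1(a) with $p_0=1/(2n)$ and $\xi=1/n$, so that $U=\mathcal O(\sqrt n\log n)$.

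This search costs $n(L\Gamma)^{\mathcal O(1)}$ queries. Except with probability $\xi+U^2n^{-3}=\mathcal O(1/n)$, it has two properties. It does not return an easy index. It returns some index whenever $I$ contains one with positive sum.

With $\mathcal O(\log n)$ such searches we can find an index $j\le j^*$ that is not easy, where the index $n$ counts as not easy. Start with $\alpha=0$ and $\beta=n$. While $\beta>\alpha+1$, search the interval $(\alpha,\gamma]$ with $\gamma=\lfloor(\alpha+\beta)/2\rfloor$. If an index is returned, it becomes $\beta$, and otherwise $\gamma$ becomes $\alpha$. Throughout, $\alpha<j^*$ and $\beta$ is not easy. At the end we take $j=\beta=\alpha+1$.

> **Algorithm 1: one trial for the nearest-higher of $x$**
>
> Query all distances from $x$, and start with no pivots. Repeat at most $(L+1)\Gamma$ times:
>
> 1. Let $\mathcal C$ be the set of signed combinations of the pivots.
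> 2. Find an index $j\le j^*$ that is not easy. If $j=n$, report that $x$ has no nearest-higher.
> 3. Query all of $a^j$. If its sum is positive, output $y_j$. Otherwise make $a^j$ a pivot.
>
> If no answer has been produced, give up.

A trial costs $n(L\Gamma)^{\mathcal O(1)}$ queries. It makes $n^{o(1)}$ searches, so all of them succeed with probability at least $9/10$. In that case any answer is correct, whatever the dataset.

Moreover, each pivot has index below $j^*$ and was not easy when it was chosen. The pivots of any one scale $s$ therefore form an $(s,2\Gamma)$-independent sequence. On a regular dataset there are at most $(L+1)(\Gamma-1)$ pivots, so the trial does not give up.

To reach error $\epsilon'$, we run $\mathcal O(\log(1/\epsilon'))$ trials. If one answer is given by more than half of them, we output it. Otherwise we use Theorem 3. On every dataset the output is wrong with probability at most $\epsilon'$. On a regular dataset, we can ensure that the correct answer has a majority except with that probability.

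Finally, we follow the paths from the two designated elements, allowing error $\epsilon/(4t^2)$ in the $t$-th step of each path. These errors sum to less than $\epsilon$, and there are at most $2(H+1)$ steps. The value of $H$ need not be known.

**Claim 2.** *For $\epsilon\in(0,1/2]$ and any dataset, with probability at least $1-\epsilon$ the algorithm solves decision clustering within $\mathcal O(n^{3/2}H\log(H/\epsilon))$ queries. On a regular dataset this bound improves to $n(L\Gamma)^{\mathcal O(1)}H\log(H/\epsilon)$.*

## V. Number of pivots

It remains to show that sampled datasets are regular. A sample is a point of the Boolean cube, and the condition that no element before $y_{j^*}$ is denser than $x$ defines a polytope. We first study general polytopes.

### A. Tight constraints at one scale

Let $P\subseteq\{0,1\}^M$. Consider at most $2^\ell$ affine functions

$$\sigma_u(w)=b_u-\langle v_u,w\rangle,$$

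all non-negative on $P$, where $\ell\ge1$ is an integer. Fix $\lambda>0$, and say that $u$ is *tight* at $w$ if $w\in P$ and $\sigma_u(w)\le\lambda$.

Let $\bar v_u$ be $v_u/\lambda$ with its entries clipped to $[-1,1]$. Suppose that $\|\bar v_u\|_2=\|v_u\|_{[\lambda]}\le R$ for all $u$, where $R\ge1$. We show that the tight indices usually fall into few groups, of diameter about $\sqrt R$ in the distance $\|\bar v_u-\bar v_{u'}\|_2$. Set

$$\tau=\frac1{2R\sqrt\ell},\qquad r^2=\frac{16\ell}\tau=32R\ell^{3/2}.$$

*The partition.* We use standard ball carving [17], in rounds. Within a round, pick an available index $u$. Take the least $k\ge0$ such that the ball of radius $(k+1)r$ around $u$ contains at most twice as many available indices as the ball of radius $kr$. Then $k\le\ell$. The available indices in the smaller ball form a part, and the other available indices in the larger ball are postponed to the next round. Repeat until no index is available.

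Each round assigns at least half of the remaining indices, so there are at most $\ell+1$ rounds. Each part has diameter at most $2\ell r$. Distinct parts from the same round are more than $r$ apart.

Fix an order on the indices. Let $A_u$ be the set of points $w$ at which $u$ is tight and is the first minimizer of $\sigma_{u'}(w)$ over the indices $u'$ in its part. The number of parts with a tight member at $w$ is then the number of sets $A_u$ containing $w$.

*A coupling.* Let $\theta_1,\dots,\theta_M$ be independent and uniform in $[0,1]$. For each $u$, define a random point $w^u$ by

$$w^u_t=1\iff\theta_t\le(1-\tau\bar v_{u,t})/2.$$

Let $\mathcal E_u$ be the event $w^u\in A_u$. We show that these events are almost disjoint within one round.

Take $u\ne u'$. If $w^u$ and $w^{u'}$ differ at $t$, the bit is $0$ for the index with the larger entry $\bar v_{\cdot,t}$. Clipping is monotone and does not increase differences, so

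$$\langle v_u-v_{u'},\,w^{u'}-w^u\rangle\ \ge\ \lambda Y\ \ge\ 0,\qquad Y=\sum_t|\bar v_{u,t}-\bar v_{u',t}|\,\mathbf 1[w^u_t\ne w^{u'}_t].\tag1$$

The inner product in Eq. (1) equals

$$\big[\sigma_u(w^u)-\sigma_{u'}(w^u)\big]+\big[\sigma_{u'}(w^{u'})-\sigma_u(w^{u'})\big].\tag2$$

Suppose that $\mathcal E_u$ and $\mathcal E_{u'}$ both occur. If $u$ and $u'$ are in the same part, both brackets in Eq. (2) are non-positive, and the tie-breaking rule makes one of them negative. This contradicts Eq. (1).

If they are in different parts of the same round, each bracket is at most $\lambda$, so $Y\le2$. However, $Y$ is a sum of independent terms in $[0,2]$, with mean

$$\mathbb EY=\frac\tau2\|\bar v_u-\bar v_{u'}\|_2^2\ge8\ell.$$

Using $e^{-y/2}\le1-y/4$ on $[0,2]$, we get $\Pr[Y\le2]\le e\,\mathbb Ee^{-Y/2}\le e^{1-2\ell}$. Bonferroni's inequality now gives, for the indices assigned in one round,

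$$\sum_u\Pr[\mathcal E_u]\le1+\tfrac12\,4^\ell e^{1-2\ell}\le2.\tag3$$

*Returning to the uniform measure.* Let $\mu$ be uniform on the cube, and write $\zeta_t=2w_t-1$. Since $\tau\le1/2$, the law of $w^u$ has density

$$\prod_t(1-\tau\bar v_{u,t}\zeta_t)\ \ge\ \exp\big(-\tau\langle\bar v_u,\zeta\rangle-\tau^2R^2\big)$$

with respect to $\mu$. This is at least $e^{-5/4}$ unless $\tau\langle\bar v_u,\zeta\rangle>1$. By Hoeffding's inequality, the exception has $\mu$-probability at most $e^{-2\ell}$. Therefore

$$\mu(A_u)\le e^{5/4}\Pr[\mathcal E_u]+e^{-2\ell}.$$

By Eq. (3), the sum of $\mu(A_u)$ over one round is at most $2e^{5/4}+2^\ell e^{-2\ell}<8$. Summing over at most $2\ell$ rounds proves the following.

**Claim 3.** *In this setting the indices can be partitioned so that $\|\bar v_u-\bar v_{u'}\|_2^2\le128R\ell^{7/2}$ within each part and, for uniform $w\in\{0,1\}^M$, the expected number of parts with a tight member is at most $16\ell$.*

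### B. Tight constraints are nearly dependent

Now consider $N$ constraints

$$\sigma_j(w)=b_j-\langle a_j,w\rangle\ge0,\qquad a_j\in\mathbb Z^M,$$

where $N$, $M$ and all $\|a_j\|_1$ are at most $2^L$. Let $P$ be the set of points of $\{0,1\}^M$ satisfying all of them. Fix $s\ge1$, and call $j$ *$s$-tight* at $w\in P$ if $\sigma_j(w)\le s$.

We approximate the $s$-tight vectors by a small subspace, refining the scale in $Q=\lceil L^{1/3}\rceil$ stages. The parameters are

$$\Lambda=2^{L/Q},\qquad\lambda_i=s\Lambda^{Q-i},\qquad k_i=(20L+1)^i-1,\qquad K_i=k_{i+1}-k_i=20L(k_i+1),$$

$$R_0=128\Lambda^2k_Q^2(2Lk_Q)^{7/2},\qquad R_{i+1}=\sqrt{2K_i}\,R_i.$$

Say that $w\in P$ *passes stage $i$* if there is a subspace $V$, spanned by at most $k_i$ of the vectors $a_j$, such that every $s$-tight $j$ has some $c\in V$ with $\|a_j-c\|_{[\lambda_i]}\le R_i$. Every $w\in P$ passes stage $0$, because $\lambda_0\ge2^L$.

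*From one stage to the next.* We bound the probability that a uniform $w$ lies in $P$ and passes stage $i$ but not stage $i+1$. Write $K=K_i$ and $\ell=2LK$.

Fix a list of $k_i$ indices, with repetitions allowed, and let $V$ be the span of their vectors. Also fix the integer value of $\langle a_j,w\rangle$ for each listed index. There are at most

$$N^{k_i}(2^{L+1}+1)^{k_i}\le2^{3Lk_i}$$

such choices. Let $P'\subseteq P$ consist of the points with the chosen values. For each $c\in V$, the product $\langle c,w\rangle$ is constant on $P'$.

Let $J$ be the set of indices $j$ for which some $c_j\in V$ has $\|a_j-c_j\|_{[\lambda_i]}\le R_i$. Fix such a $c_j$ and put $v_j=a_j-c_j$. These choices do not depend on $w$.

For each $A\subseteq J$ with $|A|\le K$, put $v_A=\sum_{j\in A}v_j$. On $P'$, the non-negative function $\sum_{j\in A}\sigma_j$ has the form $b_A-\langle v_A,w\rangle$. There are at most $(N+1)^K\le2^\ell$ such sets $A$. We apply Claim 3 to these functions on $P'$, with $\lambda=K\lambda_i$ and $R=KR_i$.

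Suppose that $w\in P'$ passes stage $i$ through this subspace $V$, but fails stage $i+1$. All $s$-tight indices then belong to $J$. By the failure, we can successively choose $s$-tight indices $j_1,\dots,j_K$ such that

$$\|a_{j_l}-c\|_{[\lambda_{i+1}]}>R_{i+1}\quad\text{for all }c\in V+\mathrm{span}(a_{j_1},\dots,a_{j_{l-1}}).\tag4$$

These indices are distinct. Each of their $2^K$ subsets is tight at $w$ in the sense of Claim 3, since $Ks\le\lambda$. We show that the subsets all lie in different parts.

Suppose instead that $A\ne A'$ lie in the same part. Let $X$ be the set of coordinates at which some $v_{j_l}$ exceeds $\lambda_i$ in absolute value. Then $|X|\le KR_i^2$, and outside $X$ neither $v_A$ nor $v_{A'}$ is clipped. Since $\lambda/\lambda_{i+1}=K\Lambda$, Claim 3 gives

$$\|v_A-v_{A'}\|^2_{[\lambda_{i+1}]}\le KR_i^2+(K\Lambda)^2\cdot128KR_i\ell^{7/2}\le KR_i^2+KR_0R_i\le R_{i+1}^2.$$

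This contradicts Eq. (4) for the largest $l$ with $j_l\in A\triangle A'$.

Thus at least $2^K$ parts have a tight member at $w$. By Markov's inequality this has probability at most $16\ell\,2^{-K}\le2^{-K/2}$. Summing over the choices of list and values gives

$$2^{3Lk_i}\cdot2^{-10L(k_i+1)}\le2^{-10L}.$$

Summing over the stages, we conclude that

$$\Pr[\,w\in P\text{ and }w\text{ fails stage }Q\,]\le2^{-9L}.\tag5$$

*From a subspace to a signed combination.* Put $k=k_Q$, $R=R_Q$ and $K=4L(k+1)$, and define

$$\Gamma=\lceil3KR\rceil.\tag6$$

We have $\log k=\mathcal O(Q\log L)$ and $\log R=\mathcal O(L/Q+Q^2\log L)$. Hence $\Gamma=2^{\mathcal O(L^{2/3}\log L)}$, and $K\le2^L$ for large $L$.

Let $w$ pass stage $Q$ through $V$, and take any $K$ indices $j_1,\dots,j_K$ that are $s$-tight. Write $a_{j_l}=c_l+v_l$ with $c_l\in V$ and $\|v_l\|_{[s]}\le R$. Let $X$ be the set of coordinates at which some $v_l$ exceeds $s$ in absolute value, so that $|X|\le KR^2$.

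Outside $X$, the entries of each $c_l$ are at most $2^L+s\le2^{L+1}s$ in absolute value. Restricted to these coordinates, the $2^K$ subset sums of the $c_l$ lie in a space of dimension at most $k$, inside an $\ell_\infty$ ball of radius $K2^{L+1}s$. By comparing volumes, the number of points of this ball with pairwise distances above $2^{-L}s$ is at most

$$(1+K2^{2L+2})^k\le2^{4Lk}<2^K.$$

So two different subsets $A,A'\subseteq\{1,\dots,K\}$ have sums that agree to within $2^{-L}s$ outside $X$. It follows that

$$\Big\|\sum_{l\in A}a_{j_l}-\sum_{l\in A'}a_{j_l}\Big\|_{[s]}\le KR+\sqrt{KR^2+M2^{-2L}}\le\Gamma.$$

Taking the largest $l\in A\triangle A'$ shows that the sequence is not $(s,\Gamma)$-independent. Since $K\le\Gamma$, Eq. (5) yields our anticoncentration result.

**Claim 4.** *Let $L$ be sufficiently large and let $s\ge1$. Consider at most $2^L$ linear constraints in $M\le2^L$ variables, with integer coefficient vectors of $\ell_1$ norm at most $2^L$. For uniform $w\in\{0,1\}^M$, the probability that $w$ satisfies all the constraints and that the $s$-tight coefficient vectors contain an $(s,\Gamma)$-independent sequence of length $\Gamma$ is at most $2^{-9L}$.*

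### C. Sampled datasets

Fix a population $z_1,\dots,z_{2n}$, and let $w\in\{0,1\}^{2n}$ be the indicator of the sample. For two distinct members $x$ and $y$, define

$$\tilde a^{x,y}=\big(\chi(\mathrm{dist}(y,z_t))-\chi(\mathrm{dist}(x,z_t))\big)_t+2nB\,e_y,$$

where $e_y$ is the coordinate vector of $y$. Its $\ell_1$ norm is at most $4nB\le2^L$. Consider the constraint

$$\langle\tilde a^{x,y},w\rangle\le2nB.\tag7$$

If $y$ is not sampled, the constraint holds automatically. If $x$ and $y$ are both sampled, its slack is $\rho(x)-\rho(y)$.

For each $x$, order the rest of the population by distance from $x$ and then by index. This order does not depend on $w$. Each prefix of the order gives a system of constraints (7). We apply Claim 4 to every $x$, every prefix and every scale. There are at most $(2n)^2(L+1)\le2^{3L}$ cases.

A uniform $w$ has weight $n$ with probability at least $1/(2n+1)\ge2^{-L}$. Conditioned on this weight, the probability that the event of Claim 4 occurs in any of the cases is at most $2^{-5L}\le n^{-5}$.

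Suppose that it occurs in none, and let $x\in D$. Take the prefix that ends just before $h(x)$, or the whole order if $h(x)$ does not exist. The point $w$ satisfies this system. Any $\Gamma$ comparison vectors of scale $s$ with indices below $j^*$ correspond to $s$-tight constraints in it. So one of the corresponding vectors $\tilde a^{x,y}$ is within $\Gamma$, in $\|\cdot\|_{[s]}$, of a signed combination of the earlier ones.

Restricting to the sampled coordinates cannot increase this distance. Removing the terms $2nBe_y$ changes at most $\Gamma$ coordinates, and so adds at most $\sqrt\Gamma$. The comparison vectors are therefore not $(s,2\Gamma)$-independent, and $D$ is regular. With Claim 2, this proves our main result.

**Claim 5.** *Let the kernel take values in $\{0,\dots,B\}$ with $B=n^{\mathcal O(1)}$, and let $\epsilon\in(0,1/2]$. There is a quantum algorithm with the following guarantees.*

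*(a) On every dataset, with probability at least $1-\epsilon$, it solves decision clustering within $\mathcal O(n^{3/2}H\log(H/\epsilon))$ queries.*

*(b) For every population, with probability at least $1-n^{-5}$ over the sampled dataset, the bound in (a) improves to*

$$n\cdot2^{\mathcal O((\log n)^{2/3}\log\log n)}\cdot H\log(H/\epsilon)$$

*simultaneously for all pairs of elements and all thresholds. In particular, this holds for independent draws from any distribution.*

If $H=\mathcal O(n^{1/d_{\rm eff}})$, the cost at constant error is $n^{1+1/d_{\rm eff}+o(1)}$, in place of the $\tilde{\mathcal O}(n^{3/2+1/d_{\rm eff}})$ of Ref. [3]. For the Forest Cover Type data, the fitted value $d_{\rm eff}=3.71$ reported there would lower the exponent from about $1.77$ to about $1.27$.

## VI. Lower bounds

In both constructions the elements are independent draws. Each carries a continuous random label, which makes the elements distinct and has no other effect. Distances between distinct points lie in $[1,2]$, so they form a metric. We take $\delta_c=7/4$ and $\rho_c=0$.

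### A. Quantum algorithms

We build a dataset in which every three steps of a path compute the parity of $\Theta(n)$ bits. Let $5\le H\le n^{3/4}/\log^2n$ and $k=\lfloor(H-2)/3\rfloor$. Let $p$ be the least even integer with $p^2\ge4\sqrt{n\ln n}$, and put $g_0=\lfloor3n/8\rfloor-p^2/2$.

We use $B=n^2$ and the triangular kernel

$$\chi(d)=\min\{B,\max\{0,\lfloor B(5-4d)\rfloor\}\}.$$

Any *weight* in $\{0,\dots,B\}$ is the kernel value of some distance in $[1,5/4]$. Larger distances have weight zero.

With probability $3/4$, an element is *ballast* and carries a uniform string $\beta\in\{0,1\}^k$. With probability $1/n$ it is a *marker*. Otherwise it is *active*, and its type is uniform among the following, where $b\in\mathbb Z_2$ and $1\le t\le p$.

| Active type | Layers | Weight to a marker | Weight to ballast |
|---|---|---|---|
| $\mathsf E(l,b)$ | $1\le l\le k+1$ | $ln$ | $B-1$ |
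| $\mathsf C(l,b,t)$ | $1\le l\le k$ | $ln+1-g_0-(p-t)p$ | $B-1+\beta_l$ |
| $\mathsf F(l,b,t)$ | $1\le l\le k$ | $ln+1+t$ | $B-1$ |

Among active elements we set, for all $l,b,t,t'$,

$$\mathrm{dist}\big(\mathsf E(l,b),\mathsf C(l,b,t)\big)=\mathrm{dist}\big(\mathsf C(l,b,t'),\mathsf F(l,b,t)\big)=\frac32+\frac t{8p},$$

$$\mathrm{dist}\big(\mathsf F(l,b,t),\mathsf E(l+1,b+t-1)\big)=\frac43.$$

All other distances between distinct elements equal $2$. The designated elements are the first of type $\mathsf E(1,0)$ and the first of type $\mathsf E(k+1,0)$.

Let $m$ be the number of ballast elements, and let $g_l$ be the sum of their bits $\beta_l$. There are $\mathcal O(n/\log^{7/4}n)$ active types, and $g_l$ is binomial with parameters $n$ and $3/8$. So, with probability $1-o(1)$, every active type occurs, $m\ge2n/3$, and $0\le g_l-g_0<p^2$ for all $l$. Assume these conditions.

Every active element has density at least $B+m(B-1)$. This exceeds the density of every other element, which is at most $B+Bn/3$.

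We first check the height. If there is a marker, each $\mathsf F$ points to an $\mathsf E$ of the next layer. An $\mathsf E$ can point only to a $\mathsf C$ of its own layer, and such a $\mathsf C$ can point only to an $\mathsf F$ of that layer. A path can additionally begin with a non-active element and a $\mathsf C$. The height is thus at most $3k+2\le H$. If there is no marker, each $\mathsf C$ is a root and the height is at most two.

Now suppose that there is exactly one marker, and measure densities relative to $B+m(B-1)$. Write $g_l-g_0=\alpha p+\gamma$ with $0\le\alpha,\gamma<p$. An element of type $\mathsf E(l,b)$ has relative density $ln$. Its nearest-higher has type $\mathsf C(l,b,p-\alpha)$ and relative density $ln+1+\gamma$. The next two steps lead to $\mathsf F(l,b,\gamma+1)$ and then to the first element of type $\mathsf E(l+1,b+\gamma)$.

Since $p$ is even, $\gamma\equiv g_l-g_0\pmod2$. Elements of layer $k+1$ are roots. The answer is therefore yes exactly when $\sum_lg_l\equiv kg_0\pmod2$.

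With probability $1/e-o(1)$, there is exactly one marker, $m\ge2n/3$, and every active type occurs. Condition on any such outcome of everything except the ballast strings. The $mk$ ballast bits remain uniform, and each distance depends on at most one of them.

The acceptance probability of a $T$-query algorithm is a polynomial of degree at most $2T$ in these bits [18]. If $2T<mk$, this polynomial is uncorrelated with their parity. The overall error is then at least $1/(2e)-o(1)>1/10$. Success probability $9/10$ thus requires $T\ge nk/3$.

**Claim 6.** *For $5\le H\le n^{3/4}/\log^2n$, there are a kernel with $B=n^2$ and a distribution on a metric space with the following properties. A dataset of $n$ independent draws has height at most $H$ with probability $1-o(1)$. Any quantum algorithm that solves decision clustering on it, for a suitable designated pair, with average success probability $9/10$ makes $\Omega(nH)$ queries.*

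### B. Classical algorithms

We now use the step kernel $\chi(d)=\mathbf 1[d\le1]$, and put $\Delta=10\sqrt{\ln n/n}$. An element is ballast with probability $3/4$. Otherwise it is a *probe*, a *candidate* or a *sink*, each with probability $1/12$.

Probes have *bias* $1/2+\Delta$, and sinks have bias $1$. In the first of two distributions, all candidates have bias $1/2$. In the second, each candidate is independently *special* with probability $\kappa=100/n$, and then has bias $1/2+2\Delta$.

A ballast element carries a uniform vector in $[0,1]^{n^3}$, and every other element carries a uniform tag in $\{1,\dots,n^3\}$. The two are at distance $1$ if the tagged coordinate is at most the bias. Probes and candidates are at distance $3/2$, and candidates and sinks are at distance $4/3$. All remaining distances equal $2$. We designate the first probe and the first sink.

With probability $1-o(1)$, the tags are distinct and there are $m\ge0.7n$ ballast elements. The distances to ballast are then independent, given the biases. By Hoeffding's inequality, with probability $1-o(1)$ the densities increase strictly in the order: ballast, ordinary candidates, probes, special candidates, sinks.

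Every candidate then points to the first sink. A probe points to a special candidate if one exists, and is a root otherwise. The height is at most three. The answer is no with probability $1-o(1)$ in the first distribution, and yes with probability above $0.99$ in the second. An algorithm with success probability $9/10$ on both must separate their transcripts by total variation distance at least $1/2$.

We finish with the usual change of measure from bandit lower bounds [19]. Condition on the four roles and on distinct tags, which have the same law in both distributions. Let $T_y$ count the queried pairs consisting of candidate $y$ and a ballast element.

For a fixed set $\Sigma$ of special candidates, the chain rule bounds the relative entropy of the first transcript with respect to the second by $\mathcal O(\Delta^2)\sum_{y\in\Sigma}\mathbb E\,T_y$. Here the expectations are taken in the first distribution. Averaging over $\Sigma$ and using convexity gives $\mathcal O(\kappa\Delta^2T)$ for an algorithm with $T$ queries. Pinsker's inequality then forces $T=\Omega(1/(\kappa\Delta^2))$.

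**Claim 7.** *For the step kernel, there are two distributions on a metric space whose $n$-element samples have height at most three with probability $1-o(1)$. Any randomized classical algorithm that solves decision clustering with success probability $9/10$ on both makes $\Omega(n^2/\log n)$ queries.*

On these instances our algorithm uses $n^{1+o(1)}$ queries. The bounds of Refs. [3, 5] are both at least $n^{3/2}$ up to logarithms, because the answer depends on normalized density differences of order $\Delta$.

The same layout shows why Claim 5(b) needs sampling. Take $m+1$ ballast elements, with $m\approx3n/4$ even. Take one sink, of smallest index, at distance $1$ from all of them, and one probe at distance $1$ from exactly $m/2$ of them. Let the remaining elements be candidates, whose distances to the first $m$ ballast elements are arbitrary values in $\{1,2\}$. The height is at most three, and the answer is an OR of $\Theta(n)$ majorities on $m$ bits each. This takes $\Omega(n^{3/2})$ quantum queries, by the bounds for OR and majority [18] and the composition theorem [20].

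## VII. Conclusions

On sampled data, the quantum query complexity of density peak decision clustering is $n^{1+o(1)}H$ for heights up to $n^{3/4}/\log^2n$, and the upper bound holds for all heights. It requires no knowledge of the distribution and no separation between densities. The algorithm remains correct on every input, and the randomness of the data affects only its cost.

Several limitations remain. Our bounds count queries, and the algorithm as written is not time-efficient, since it manipulates all signed combinations of the pivots. The factor $n^{o(1)}$ is large at practical sizes, and we do not know whether it can be made polylogarithmic or independent of the kernel precision. When the critical error of a dataset is known to be large, the algorithm of Ref. [5] can be cheaper than ours. Finally, our lower bound stops growing near $H=n^{3/4}$, which leaves open whether sampled data admit a subquadratic quantum algorithm regardless of the height.
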